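# Selfish Bandit Learning in Overbooked Many-to-One Matching Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known algorithms with low agent-optimal stable regret in general matching markets require the agents to follow a common protocol. We study agents who instead run ordinary bandit algorithms, such as suitably tuned Exp3 or any no-swap-regret algorithm, on their own rewards alone. In exchange, arms may overbook their capacities. Regret is measured against the stable matchings of the original market.

With strict preferences, one extra seat per arm makes the agent-optimal regret sublinear. However, the agents' learning errors can be amplified exponentially. With $K$ arms, deterministic overbooking needs a factor $\Omega(K)$ to guarantee polynomial amplification.

Our main result is that a memoryless admission lottery makes the amplification linear, with an overbooking factor of only $O(\log(1/\delta))$. Here $\delta$ is a known lower bound on the relative reward gap below the stable arms. Suppose that $N$ agents have learning error at most $\rho$ and mean rewards at least $\mu_0$. Then an agent whose stable arm has capacity $c$ has regret $O(\rho+N\rho/(\mu_0c))$. The logarithmic factor is optimal among rank-based admission rules for guarantees of this form.

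Without any gap assumption, overbooking by $O(\log(NT))$ gives regret of order $\sqrt T$ in the horizon $T$ for suitable swap-regret learners. Without any extra seat, a scaled lottery gives every agent the order-optimal $1/O(\log N)$ fraction of its best stable reward, up to an error of the same order in $T$.

## CCS CONCEPTS

• **Theory of computation** → **Regret bounds**; **Quality of equilibria**; • **Applied computing** → **Economics**.

## KEYWORDS

matching markets, multi-armed bandit, many-to-one setting, resource augmentation, correlated equilibrium

## 1 INTRODUCTION

Workers on a short-term labor platform learn which employers suit them by applying repeatedly. Wang, Guo, Yin and Li [22] model this as a bandit problem with $N$ agents and $K$ arms, where each arm has a capacity. Their decentralized algorithm, MOCA-UCB, competes only with the agent-pessimal stable matching. Its bound is exponential in $N$, and every agent must observe the whole matching. They also ask how regret depends on the capacities.

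Later work obtains polynomial agent-optimal bounds through synchronized exploration and signaling [12]. A platform can rarely impose such a protocol on workers. It has more control over how many applicants an employer admits. We therefore ask how much extra capacity can replace coordination, when each agent only tries to maximize its own reward.

The difficulty is that errors spread. An agent that tries a worse arm displaces others there. They rationally move to worse arms and displace further agents, so each agent can have very low regret in the usual sense while the market performs badly.

Let $\rho$ bound the agents' individual learning errors (Section 3.3). It is $O(K\sqrt{T\log K})$ for known swap-regret algorithms and $O((K\log K)^{1/3}T^{2/3})$ for tuned Exp3. Let $\mu_0>0$ bound the mean rewards from below. We prove the following.

1. **Deterministic overbooking works, but slowly.** With strict preferences and minimum gap $\Delta$, one extra seat per arm gives agent-optimal regret at most $(1+1/\Delta)^{NK}\rho$. Even if all capacities are multiplied by $\alpha$, regret can be $K^{K/\alpha-4}\rho$ in markets with inverse-polynomial gaps (Section 4).

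2. **A lottery removes the exponential factor.** Each arm admits applicants beyond its capacity, with a rejection probability that grows geometrically down its ranking. If the relative gaps are at least a known $\delta$, this multiplies capacities by $O(\log(1/\delta))$. An agent whose stable arm has capacity $c$ then has regret $O(\rho+N\rho/(\mu_0c))$. The same theorem gives gap-free bounds, with and without extra seats (Section 5).

3. **The logarithm is necessary.** Every rank-based rule with a sufficiently small multiple of $\log(1/\delta)$ as its factor has a bad correlated equilibrium, in a market that may have ties below the stable arms. Low external regret alone is insufficient for any finite factor (Section 6).

Our guarantees concern each agent's reward. We do not claim that the realized matchings are stable.

## 2 RELATED WORK

**Centralized.** Liu et al. [14] define stable regret. They show that centralized UCB can have linear agent-optimal regret, and that small gaps can force linear regret on any algorithm. Cen and Shah [4] change the market through costs and transfers to obtain better guarantees.

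The closest gap-free result is by Lin et al. [13]. For one-to-one markets with ties, they show that a $1/\Theta(\log N)$ fraction of every agent's best stable reward is achievable and optimal. Their algorithm runs deferred acceptance on logarithmically many copies of each arm. It is centralized, and its gap-free approximation regret has order $T^{2/3}$. We obtain a fraction of the same order, with capacities, from independent learners. Our error has order $\sqrt T$, with a larger coefficient that depends on $N$, $K$ and $1/\mu_0$.

**Decentralized.** The bounds of [15, 22] are agent-pessimal and exponential in $N$. Coordinated protocols attain agent-optimal regret $O(K\log T/\Delta^2)$ in one-to-one markets [11, 24], and Kong and Li [12] give many-to-one versions. These protocols need no extra seats, and they are faster than our learners when $\Delta$ is large.

Without coordination, logarithmic regret is known under structural assumptions on preferences [7, 16]. In general markets, Etesami and Srikant [7] prove local convergence of exponential weights, and specially designed uncoupled rules converge asymptotically [7, 20]. We know of no earlier polynomial agent-optimal bound for general-purpose learners in general markets, with or without overbooking.

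**Techniques.** Comparing selfish play in an enlarged system with a benchmark in the original one follows Roughgarden and Tardos [19]. Local rules that improve equilibria are known as coordination mechanisms [5]. Our main proof is a smoothness argument in the style of [3, 18], and it uses exponential prices as in online routing [2]. The lottery resembles random early detection [8]. Section 4 rests on iterated elimination of dominated actions, which exponential weights performs [6] and which can be exponentially slow for regret minimizers [23].

## 3 PROBLEM SETTING

### 3.1 Preliminaries

There are agents $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$. Arm $a_j$ has a capacity $c_j\ge1$ and a strict ranking of the agents. Write $c_{\min}=\min_jc_j$. Agent $p_i$ has an unknown mean reward $\mu_{i,j}\in[\mu_0,1]$ at $a_j$, and being unmatched is worth $0$.

Ties among the means are allowed. A market is *strict* if no agent has two equal means. In that case $\Delta$ is the smallest difference between two means of one agent.

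A matching $m$ assigns at most $c_j$ agents to each $a_j$. It is *stable* if there is no pair with $\mu_{i,j}>\mu_{i,m(i)}$ such that $a_j$ has a vacancy or ranks $p_i$ above one of its agents.

The *relative gap* $\delta_i(m)$ is the largest $\delta\le1$ such that
$$j\ne m(i)\ \text{ and }\ \mu_{i,j}\le\mu_{i,m(i)}\quad\Longrightarrow\quad \mu_{i,j}\le(1-\delta)\mu_{i,m(i)}.$$
Let $\delta(m)=\min_i\delta_i(m)$. In a strict market, $\delta(m)\ge\Delta$.

### 3.2 Online Setting

In round $t$, each agent $p_i$ applies to one arm $A_t(i)$. Arm $a_j$ uses an *admission rule*, which is a nondecreasing function $f_j:\{1,2,\dots\}\to[0,1]$. It rejects its $r$-th best applicant with probability $f_j(r)$. The model of [22] is the case $f_j(r)=1\{r>c_j\}$.

The *size* of a rule is $\sum_r(1-f_j(r))$. A rule of size $s$ needs only $\lceil s\rceil$ seats. To implement it, place half-open intervals of lengths $1-f_j(r)$ end to end. Then admit the applicants whose intervals meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$.

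An admitted agent receives an independent reward in $[0,1]$ with mean $\mu_{i,j}$. A rejected agent receives $0$. Define
$$f_{t,i,j}=f_j\big(1+\#\{\text{applicants to }a_j\text{ in round }t\text{ ranked above }p_i\}\big),\qquad g_{t,i,j}=\mu_{i,j}(1-f_{t,i,j}).$$
These are the rejection probability and the expected reward that $p_i$ would have at $a_j$, given the other applications. The regret against a stable matching $m$ is
$$R_{T,i}(m)=T\mu_{i,m(i)}-\mathbb E\sum_{t=1}^Tg_{t,i,A_t(i)}.$$

Here $m$ is always stable for the **original** capacities. Our upper bounds apply to every such $m$. They therefore cover the agent-optimal stable matching and, under ties, each agent's best stable reward. An agent that is unmatched in $m$ has nonpositive regret.

### 3.3 Selfish Learners

Agent $p_i$ has *learning error* at most $\rho_i\ge0$ if, for every arm $a_h$,
$$\mathbb E\sum_t\big(g_{t,i,h}-g_{t,i,A_t(i)}\big)\le\rho_i, \tag{1}$$
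$$\mathbb E\sum_t1\{\mu_{i,A_t(i)}\le\mu_{i,h}\}\big(\mu_{i,h}-g_{t,i,A_t(i)}\big)\le\mu_{i,h}\,\mathbb E\sum_tf_{t,i,h}+\rho_i. \tag{2}$$
Condition (1) bounds external regret. Condition (2) says that the agent settles for less than $\mu_{i,h}$ only to the extent that $a_h$ would reject it. We write $\rho=\max_i\rho_i$.

The *swap regret* of $p_i$ is
$$\max_{\sigma:[K]\to[K]}\mathbb E\sum_t\big(g_{t,i,\sigma(A_t(i))}-g_{t,i,A_t(i)}\big).$$
There are bandit algorithms with swap regret $O(K\sqrt{T\log K})$ against arbitrary opponents [10, 21].

By *tuned Exp3* we mean the following version of Exp3 [1], for $K\ge2$ and $T\ge K\ln K$. Let $\gamma=(K\ln K/T)^{1/3}$ and $\xi=\gamma^2/K$, and start with equal weights. Draw arm $j$ with probability
$$P_t(j)=(1-\gamma)\frac{w_t(j)}{\sum_kw_t(k)}+\frac\gamma K.$$
Let $\hat g_{t,j}$ be the received reward divided by $P_t(j)$ for the drawn arm, and $0$ for the others. Update $w_{t+1}(j)=w_t(j)e^{\xi\hat g_{t,j}}$.

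**Lemma 3.1.** *Learning error is at most swap regret. Tuned Exp3 has learning error at most $3(K\ln K)^{1/3}T^{2/3}$ against arbitrary opponents.*

*Proof.* We drop the index $i$ and let $W_h=\{j:\mu_j\le\mu_h\}$. The constant map $\sigma\equiv h$ gives (1). The map that sends $W_h$ to $h$ and fixes the other arms gives (2), because $\mu_h-g_{t,h}=\mu_hf_{t,h}\ge0$.

For Exp3, take a set $W\ni h$ and a number $u$ such that $u-g_{t,j}\in[0,1]$ for all $j\in W$. Let $q_t$ be the weights normalized on $W$. Since $\xi\hat g_{t,j}\le1$, the usual potential argument applied to $\sum_{j\in W}w_t(j)$ gives
$$\sum_t\hat g_{t,h}-\sum_t\sum_{j\in W}q_t(j)\hat g_{t,j}\le\frac{\ln K}\xi+\xi\sum_t\sum_{j\in W}q_t(j)\hat g_{t,j}^2.$$
Given the past and the other applications, $\hat g_{t,j}$ has mean $g_{t,j}$ and second moment at most $K/\gamma$. The right side therefore has expectation at most $2\gamma T$. Also $P_t(j)\le q_t(j)+\gamma/K$ on $W$. Hence
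$$\mathbb E\sum_t1\{A_t\in W\}(u-g_{t,A_t})\le\mathbb E\sum_t(u-g_{t,h})+3\gamma T.$$
Taking $(W,u)=([K],1)$ gives (1), and taking $(W,u)=(W_h,\mu_h)$ gives (2). □

For lower bounds we use *stationary play*, in which each round's profile of applications is drawn independently from one joint distribution. This distribution is a *correlated equilibrium* if all swap regrets are zero. Such lower bounds limit what follows from regret guarantees alone. They are not statements about one particular algorithm.

## 4 DETERMINISTIC OVERBOOKING

### 4.1 One Extra Seat

We start with a counting lemma in the spirit of the classical results on market entry [17].

**Lemma 4.1.** *In a strict market, let $m$ be stable for capacities $(c_j)$ and let $m'$ be stable for $(c_j+1)$. Then every agent weakly prefers $m'$ to $m$.*

*Proof.* Let $S$ be the set of agents that strictly prefer $m$, and let $n_j=|S\cap m^{-1}(j)|$. Then $|S|=\sum_jn_j$.

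Suppose $p_i\in S\cap m^{-1}(j)$. By stability of $m'$, arm $a_j$ holds $c_j+1$ agents under $m'$, all ranked above $p_i$. At most $c_j-n_j$ of them belong to $m^{-1}(j)$. The others number at least $n_j+1$, and they lie in $S$ by stability of $m$ and strictness.

These sets are disjoint for different arms. If $S$ is nonempty, summing over the arms with $n_j\ge1$ gives $|S|>|S|$. □

**Theorem 4.2.** *In a strict market, let every arm $a_j$ admit its best $c_j+1$ applicants. Then $R_{T,i}(m)\le(1+1/\Delta)^{NK}\rho$ for every agent $p_i$ and every stable matching $m$.*

*Proof.* For the analysis, run arm-proposing deferred acceptance [9] with capacities $c_j+1$, one proposal at a time. It makes at most $NK$ proposals and ends in a matching $m'$ that is stable for these capacities.

Suppose proposal $k$ goes from $a_h$ to $p_i$. Let $B_k=\mathbb E\sum_tf_{t,i,h}$. Let $Z_k$ be the expected number of rounds in which $p_i$ applies to an arm worse than $a_h$. By (2), $\Delta Z_k\le B_k+\rho$.

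When proposal $k$ is made, at most $c_h$ agents ranked above $p_i$ hold an offer from $a_h$. Every other agent above $p_i$ has an earlier proposal from an arm that it prefers to $a_h$. So $f_{t,i,h}=1$ only if one of these other agents applies to $a_h$. This gives $B_k\le\sum_{l<k}Z_l$.

Put $U_k=\rho+\sum_{l\le k}Z_l$. Then $B_k+\rho\le U_{k-1}$ and $U_k\le(1+1/\Delta)U_{k-1}$. Now let $k$ be the proposal from $m'(i)$ to $p_i$. By Lemma 4.1 and (1),
$$R_{T,i}(m)\le B_k+\rho\le(1+1/\Delta)^{NK}\rho.\qquad\square$$

### 4.2 An Exponential Factor Is Necessary

**Theorem 4.3.** *Let $c,\alpha\ge1$ and $n\ge3$ be integers, and let $K=n\alpha$ and $N=Kc$. Let every arm have capacity $c$ and admit its best $\alpha c$ applicants. There is a strict market with $\Delta=1/(2K^3)$ and $\mu_0\ge1/4$, and a stationary play, such that:*

- *every swap regret is at most $K^{-n-2}T/4$;*
- *some agent has agent-optimal regret at least $K^{-6}T/4$.*

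The ratio of these quantities is $K^{K/\alpha-4}$. For fixed $c$, a bound of the form $\mathrm{poly}(N,K,1/\Delta)\,\rho$ therefore requires $\alpha=\Omega(K)$. Each arm must then be able to seat a constant fraction of all agents.

*Proof.* Form $n$ stages, each with $\alpha$ arms and $\alpha c$ agents. Each arm is the *home* of $c$ agents of its stage. All arms share one ranking, with earlier stages first. Let $D_s$ be the set of arms in stages after $s$.

An agent of stage $s$ has mean $1$ at home, means $1-\Delta,1-2\Delta,\dots$ on $D_s$, and means $\frac12,\frac12-\Delta,\dots$ elsewhere. Its means on $D_s$ are at least $1-\theta$, where $\theta=1/(2K^2)$. The agent-optimal stable matching sends everyone home.

Let $w_s=K^{s-n-5}/4$. The play uses the following profiles, in which agents not mentioned stay home.

- For each $s\le n-2$ and each pair of distinct arms $j\in D_s$ and $j'\in D_{s+1}$: with probability $w_s$, stage $s$ applies to $j$ and stage $s+1$ applies to $j'$.
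- For each $j\in D_{n-1}$: with probability $w_{n-1}$, stage $n-1$ applies to $j$.

These profiles have total probability at most $K^3w_{n-1}=\Delta/2$. Otherwise everyone stays home. Conditional on staying home, an agent earns at least $1-\Delta$, so it cannot gain by deviating.

Now condition on an agent of stage $s\ge2$ applying to $j\in D_s$. This event has probability at most $2Kw_s$. The agent is admitted and earns at least $1-\theta$. Any other arm of $D_{s-1}$, including its home, is filled by stage $s-1$ with conditional probability at least $w_{s-1}/(2Kw_s)=\theta$. Arms outside $D_{s-1}$ pay at most $1/2$. So no deviation gains.

Only stage 1 can therefore have swap regret, and it leaves home with probability at most $K^2w_1=K^{-n-2}/4$. An agent of stage $n$ is rejected with probability at least $w_{n-1}=K^{-6}/4$. □

## 5 OVERBOOKING BY LOTTERY

### 5.1 Algorithm

In Theorem 4.3, a crowd can close an arm without any of its members being rejected. Our rule makes the crowd pay more than the harm it causes to the arm's stable partners.

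---
**Algorithm 1** Exponential admission lottery for arm $a_j$

1. **Input:** capacity $c_j$ and parameters $\eta\in(0,1/2]$, $\beta\in(0,1)$.
2. Set $\lambda_j=1+\beta(1-\eta)/c_j$.
3. In each round, sort the applicants by the arm's ranking.
4. Reject the $r$-th applicant with probability
$$f_j(r)=\min\big\{1,\ \eta\big(\lambda_j^{(r-c_j)^+}-1\big)\big\}.$$
---

Here $x^+=\max\{x,0\}$. The best $c_j$ applicants are always admitted. The arm needs no memory, no reward observations and no information from other arms.

Position $r$ can be admitted only if $r-c_j<\ln(1+1/\eta)/\ln\lambda_j$. Since $1/\ln(1+z)\le1/z+1/2$, the arm admits at most $\alpha c_j$ agents, where
$$\alpha=1+\Big(\frac1{\beta(1-\eta)}+\frac1{2c_{\min}}\Big)\ln\Big(1+\frac1\eta\Big). \tag{3}$$

### 5.2 Regret Analysis

**Theorem 5.1.** *Let every arm use Algorithm 1. In every market, for every stable matching $m$ and every agent $p_i$ matched in $m$,*
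$$R_{T,i}(m)\le\rho_i+\frac{e\,\mu_{i,m(i)}}{(1-\beta)\,c_{m(i)}}\sum_{k=1}^N\Big(\frac{\rho_k}{\mu_0}+T\big(\eta-\delta_k(m)\big)^+\Big).$$

The proof compares two costs at each arm. Define
$$Q_j(y)=\sum_{r=1}^y\big(\eta+(1-\eta)f_j(r)\big).$$
This will measure the loss of $y$ agents who apply to $a_j$ although they like their own stable arms at least as much. The next lemma bounds the harm that they can cause.

**Lemma 5.2.** *For all integers $y\ge0$ and $1\le n\le c_j$,*
$$n\,f_j(y+c_j-n+1)\le\beta\,Q_j(y), \tag{4}$$
$$c_j\,f_j(y+c_j)\le e\,Q_j(y). \tag{5}$$

*Proof.* We drop the index $j$. Suppose first that $f(r)<1$ for all $r\le y$. For these $r$,
$$\eta+(1-\eta)f(r)\ge(1-\eta)\big(\eta+f(r)\big)\ge(1-\eta)\eta\lambda^{r-c}.$$
Summing the geometric series and using $\lambda-1=\beta(1-\eta)/c$ gives
$$\beta Q(y)\ge c\lambda^{1-c}\,\eta(\lambda^y-1).$$
On the other hand,
$$f(y+c-n+1)\le\eta\big(\lambda^{(y-n+1)^+}-1\big)\le\lambda^{1-n}\,\eta(\lambda^y-1).$$
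Because $\lambda\le1+1/c$, the sequence $n\lambda^{1-n}$ increases for $1\le n\le c$. This proves (4). Taking $n=1$ in the last display and using $\lambda^{c-1}\le e$ proves (5).

Otherwise, let $r_0\le y$ be the first index with $f(r_0)=1$. Apply the first case to $r_0-1$ with $n=c$. This gives $c\le\beta Q(r_0-1)\le\beta Q(y)$. Both left sides in the lemma are at most $c$, so both claims follow. □

*Proof of Theorem 5.1.* Call $p_k$ a *stray* in round $t$ if $A_t(k)\ne m(k)$ and $\mu_{k,A_t(k)}\le\mu_{k,m(k)}$. Every stray is matched in $m$, since all means are positive. Let $y_{t,j}$ be the number of strays that apply to $a_j$, and put
$$\Phi=\mathbb E\sum_t\sum_jQ_j(y_{t,j}),\qquad Z=\sum_{k=1}^N\Big(\frac{\rho_k}{\mu_0}+T(\eta-\delta_k)^+\Big),$$
where $\delta_k=\delta_k(m)$. Stability of $m$ gives the following fact.

> (∗) If an applicant to $a_j$ is ranked above some member of $m^{-1}(j)$, then it belongs to $m^{-1}(j)$ or is a stray.

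**The loss of the strays.** For a matched agent $p_k$, apply (2) with $h=m(k)$ and divide by $\mu_{k,m(k)}$. A round with $A_t(k)=m(k)$ contributes equally to both sides, so we remove these rounds. A round in which $p_k$ is a stray and has rejection probability $f$ contributes to the left side at least
$$1-(1-\delta_k)(1-f)\ \ge\ \eta+(1-\eta)f-(\eta-\delta_k)^+.$$
The $r$-th best stray at $a_j$ has rejection probability at least $f_j(r)$. Summing over matched agents therefore gives
$$\Phi\le\mathbb E\sum_t\sum_{k\text{ matched}}1\{A_t(k)\ne m(k)\}\,f_{t,k,m(k)}+Z. \tag{6}$$

**The harm caused by the strays.** Fix $t$ and $j$, and suppose that exactly $n\ge1$ members of $m^{-1}(j)$ do not apply to $a_j$. By (∗), each of them is ranked below at most $y_{t,j}+c_j-n$ applicants. By (4), their total contribution to (6) is at most
$$n\,f_j(y_{t,j}+c_j-n+1)\le\beta\,Q_j(y_{t,j}).$$
Hence $\Phi\le\beta\Phi+Z$. Since $\Phi$ is finite, $\Phi\le Z/(1-\beta)$.

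**The regret of one agent.** Let $j=m(i)$. By (∗), at most $y_{t,j}+c_j-1$ applicants to $a_j$ are ranked above $p_i$. By (5),
$$\mathbb E\sum_tf_{t,i,j}\le\frac{e\,\Phi}{c_j}\le\frac{e\,Z}{(1-\beta)c_j}.$$
Finally, (1) gives $R_{T,i}(m)\le\rho_i+\mu_{i,j}\,\mathbb E\sum_tf_{t,i,j}$. □

**Corollary 5.3.** *Let each agent run tuned Exp3 or an algorithm with a swap-regret guarantee. Let $\rho$ be the largest of the resulting bounds from Lemma 3.1. Take $\beta=1/2$, let $m$ be any stable matching, and for a matched agent $p_i$ put*
$$E_i=\Big(1+\frac{2eN}{\mu_0\,c_{m(i)}}\Big)\rho.$$

*(a) (Known gap.) If $\eta\le\delta(m)$, then $R_{T,i}(m)\le E_i$. The overbooking factor is $O(\log(1/\eta))$.*

*(b) (No gap assumption.) If $\eta=1/(2N\sqrt T)$, then $R_{T,i}(m)\le E_i+e\sqrt T$. The overbooking factor is $O(\log(2NT))$.*

*(c) (No extra seats.) Let $\eta=\min\{1/2,\ c_{\min}/(4eN)\}$, so that $\alpha=O(\log(2+N/c_{\min}))$ in (3). Let each arm admit its $r$-th applicant with probability $(1-f_j(r))/\alpha$. This can be done within the original capacities in every round, and $p_i$ has expected total reward at least*
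$$\frac{T\mu_{i,m(i)}}{2\alpha}-E_i.$$

*Proof.* Parts (a) and (b) follow by substitution.

In (c), the scaled rule has size at most $c_j$, so Section 3.2 implements it with $c_j$ seats. Its expected rewards are those of Algorithm 1 in the market with means $\mu_{i,j}/\alpha$, which has the same stable matchings. Lemma 3.1 and Theorem 5.1 use only the conditional means and the range of each agent's rewards. They therefore apply with these scaled means. The shortfall from $T\mu_{i,m(i)}/\alpha$ is then at most
$$\rho+\frac{2e\,\mu_{i,m(i)}}{\alpha\,c_{m(i)}}\Big(\frac{\alpha N\rho}{\mu_0}+N\eta T\Big)\le E_i+\frac{T\mu_{i,m(i)}}{2\alpha}.\qquad\square$$

The dependence on $\mu_0$ in (b) can be removed. Let each agent give its learner $(1+X)/2$ when it is admitted with reward $X$, and $0$ when it is rejected. The stable matchings are unchanged and the new means are at least $1/2$. The true regret is at most twice the new regret.

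## 6 LOWER BOUNDS

### 6.1 The Overbooking Factor Is Optimal

By Theorem 5.1, a factor $O(\log(1/\delta))$ makes every correlated equilibrium at least as good as $m$ for every agent, whenever $\delta(m)\ge\delta$. No admission rule achieves this with a factor of smaller order.

**Theorem 6.1.** *Let $c\ge1$, $\alpha\ge1$ and $0<\delta\le2^{-54\alpha}$. Let all arms have capacity $c$ and use the same admission rule $f$, of size at most $\alpha c$. There is a market with $\mu_0\ge1/2$, a stable matching $m$ with $\delta(m)\ge\delta$, and a correlated equilibrium in which some agent $p_i$ earns less than $\mu_{i,m(i)}$. The market may have ties between arms below an agent's stable arm.*

Breaking these ties by arbitrarily small amounts makes the swap regret per round arbitrarily small, while the stable regret per round stays bounded away from zero. So even in strict markets, such a rule admits no bound $R_{T,i}(m)\le F\rho$ with $F$ depending only on $N,K,c,\delta$ and $\mu_0$.

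*Proof.* If $f(c)>0$, a single arm with $c$ agents suffices. So assume $f(c)=0$. Put $L=\lceil16\alpha\rceil$ and $K=L+1\le18\alpha$.

**The market.** Take $K$ arms and $K$ groups of $c$ agents. The *level* of group $x$ at arm $j$ is the number in $\{1,\dots,K\}$ congruent to $x-j$ modulo $K$. Arms prefer lower levels and use a fixed order within each group. Every agent has one arm of each level, and its level-$K$ arm is its *home*. We choose the means after the play.

**The play.** Choose one of the following states with probability proportional to its weight.

- *Crowd$(j,h,k)$*, for each arm $j$ and $1\le k\le h\le L$, has weight $w_{h,k}=2^{k-2h}$. Each agent of level at most $h$ at $j$ applies to $j$ independently with probability $1/8$. Each remaining agent applies to its level-$k$ arm if its level at $j$ exceeds $k$, and goes home otherwise.
- *Quiet$(k)$*, for $1\le k\le K$, sends every agent to its level-$k$ arm.

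The crowd states have total weight at most $2K$. The weight with which they send an agent to its level-$k$ arm is the same for all agents. For $k\le L$, we can therefore weight Quiet$(k)$ so that each agent goes to its level-$k$ arm with total weight
$$W_k=K2^k.$$
Give Quiet$(K)$ enough weight that an agent going home is rejected with conditional probability at most $\delta$.

**The means.** Fix the $s$-th member of a group. Let $B_n$ denote a $\mathrm{Binomial}(n,1/8)$ variable, and put
$$\pi_\ell=\mathbb Ef\big(1+B_{(\ell-1)c+s-1}\big)\quad(\ell\le L),\qquad \bar\pi=\mathbb Ef(1+B_{Lc})\ge\pi_L.$$
Monotonicity and the size bound give $1-f(r)\le\alpha c/r$. Also $\mathbb E[1/(1+B_n)]\le8/(n+1)$. Hence $\bar\pi\ge1/2$.

For $\ell\le L$, let $q_\ell$ be the agent's rejection probability conditional on going to its level-$\ell$ arm. Away from home, it can be rejected only when it joins a crowd. Indeed, any other arm has at most $c$ visitors, and they outrank the home group. Therefore
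$$W_\ell\,q_\ell=\frac{\pi_\ell}8\sum_{h=\ell}^L\sum_{k=1}^hw_{h,k}\le\frac{2^{-\ell}\pi_\ell}2.$$
Multiplying by $2^{k-\ell}$ gives
$$W_k\,q_\ell\le\tfrac12\,w_{\ell,k}\,\pi_\ell\qquad(k\le\ell\le L). \tag{7}$$

Set $q_K=\delta$, $v_K=1$, and $v_{\ell-1}=(1-q_\ell)v_\ell$ for $1\le\ell\le K$. Give the agent mean $v_\ell$ at its level-$\ell$ arm. Since $q_\ell\le4^{-\ell}/(2K)$ for $\ell\le L$, all means are at least $1/2$.

Sending everyone home is a stable matching with relative gap $\delta$ and reward $1$. In our play every agent leaves home with positive probability, so it earns less than $1$.

**The equilibrium conditions.** An agent going home earns at least $1-\delta=v_L$, so it has no profitable deviation. An agent going to level $k\le L$ earns $v_k(1-q_k)=v_{k-1}$. Deviating to a level $b<k$ pays at most $v_b\le v_{k-1}$.

Consider a deviation to its arm $j$ of level $b>k$. For each $\ell$ with $k\le\ell\le\min\{b,L\}$, the state Crowd$(j,\ell,k)$ sends the agent to level $k$ with probability at least $7/8$. Conditional on this, $j$ would reject it with probability at least $\pi_\ell$. By (7), this state contributes at least $q_\ell$ to the conditional rejection probability of the deviation.

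If $b=K$, the state with $\ell=L$ contributes
$$\frac{w_{L,k}\,\bar\pi}{W_k}\ge q_L+\frac{w_{L,k}\,\bar\pi}{2W_k}\ge q_L+\frac{4^{-K}}K\ge q_L+q_K,$$
where the last step uses $\delta\le8^{-K}$.

In all cases, the deviation is rejected with probability at least $\sum_{\ell=k}^bq_\ell$. It therefore pays at most
$$v_b\Big(1-\sum_{\ell=k}^bq_\ell\Big)\le v_b\prod_{\ell=k}^b(1-q_\ell)=v_{k-1}.\qquad\square$$

### 6.2 Gap-Free Guarantees Need a Logarithm

The next bound is a capacitated form of Theorem 2 of Lin et al. [13]. It applies to every procedure, including centralized ones.

**Proposition 6.2.** *Let $K=2^h$ and $N=(1+h/2)Kc$, let all capacities be $c$, and let $\mu_0\in(0,1)$. There is a market with ties in which every agent has reward $1$ in some stable matching. Under any procedure that admits at most $\alpha c$ agents per arm, some agent's expected average reward is at most $\alpha/(1+h/2)+\mu_0$.*

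*Proof.* Identify the arms with the leaves of a complete binary tree. Place $c$ agents at each leaf, and $2^{\ell-1}c$ agents at each node of height $\ell\ge1$. An agent has mean $1$ on the leaves below its node and $\mu_0$ elsewhere. Each arm ranks first the agents on its path to the root, preferring those nearer the root.

Fix a path from the root to a leaf. Let the agents of each internal node on the path fill the subtree of its child off the path. Let the agents of the leaf fill the leaf. All matched agents get $1$, and every arm prefers its agents to all unmatched agents. So this matching is stable, and every agent lies on some such path.

The expected total reward in one round is at most $\alpha Kc+N\mu_0$. Dividing by $N$ gives the claim. □

Thus sublinear gap-free regret requires a factor $\Omega(\log K)$. This matches Corollary 5.3(b) when $N$ and $T$ are polynomial in $K$. Taking $\alpha=1$ and $\mu_0\le1/h$ shows that the fraction in Corollary 5.3(c) has the optimal order.

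### 6.3 External Regret Is Not Enough

Condition (2) cannot be dropped from our definition of learning error.

**Proposition 6.3.** *Let all arms have capacity $c$ and use a rule $f$ of finite size with $f(c+1)<1$. There is a market, a stable matching $m$ with $\delta(m)\ge1/2$, and a stationary play satisfying (1) with $\rho=0$, in which some agent has $R_{T,i}(m)\ge3T/4$.*

*Proof.* Since $f(r)\to1$, there is an $r\ge c+1$ with $f(r)<f(r+1)$. Put $u=1-f(r)$ and $\theta=(f(r+1)-f(r))/(2u)\in(0,1/2]$.

A *gadget* has two arms. Each has its own $r-1$ top-ranked *owners*, who value it at $1$. Next in both rankings come a *leader* and then a *follower*, who value both arms at $1$. Every gadget agent also has a private arm, which ranks it first and has mean $u/2$.

Take many gadgets, one further arm $z$, and one further agent $p_i$ who values $z$ at $1$. Arm $z$ ranks the followers first and $p_i$ next. All unspecified means are $u/4$, and all unspecified ranks come last.

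Match the best $c$ owners of each gadget arm to it. Match the other gadget agents to their private arms, and match $p_i$ to $z$. This matching $m$ is stable and has relative gap at least $1/2$.

In the play, owners apply to their gadget arms, and each leader chooses one of its two arms uniformly. Each follower independently applies to $z$ with probability $\theta$, and otherwise takes the gadget arm that its leader did not choose. Owners and leaders are best responding. A follower earns at least $(1-\theta)u$. A fixed arm of its gadget would pay exactly $(1-\theta)u$, and any other arm would pay at most $u/2$.

Let $p_i$ play its best fixed arm, which affects none of these comparisons. As the number of gadgets grows, its admission probability at $z$ tends to $0$. With enough gadgets it earns at most $1/4$ per round. □

## 7 CONCLUSIONS

### 7.1 Contributions

We quantified the overbooking that lets independent learners earn their best stable rewards. One extra seat suffices in the limit in strict markets, but deterministic admission needs a factor $\Omega(K)$ to guarantee polynomial amplification of errors. The exponential lottery gives linear amplification with a factor $O(\log(1/\delta))$. This order is optimal among rank-based rules when the bound may depend on no gap other than $\delta$.

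Our rates are polynomial in $T$ rather than logarithmic, and the lottery requires arms to depart from their usual acceptance rule. It remains open whether a particular learner, such as Exp3, has polynomial error amplification with only a constant overbooking factor.

### 7.2 The Role of Capacity

For overbooked markets, Theorem 5.1 gives one answer to the question of [22] about capacities. An agent pays for its own learning error, plus the total error of the market divided by the capacity of its own stable arm. With equal capacities $N/K$, the bound in Corollary 5.3(a) is $O(K\rho/\mu_0)$, whatever the number of agents.

Capacity also protects against agents who do not learn. Since $\rho_k\le T$ always holds, $b$ arbitrary agents add at most $O(bT/(\mu_0c))$ to the regret bound of a learner whose stable arm has capacity $c$. This bound is vacuous in a one-to-one market and becomes stronger as capacities grow.
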